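# Dominant-strategy elicitation for decision making from experts who disagree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal must deterministically choose one of at least three actions. Several experts hold subjective, full-support beliefs about the finitely many outcomes of each action. Their payments may depend arbitrarily on their reports and on the outcome of the chosen action. We require that honesty is a dominant strategy and that, outside a null set, a lie that changes the decision is strictly costly and the chosen action is never unanimously ranked below another.

We characterize the decision rules of all such mechanisms up to null sets. Each maximizes a single monotone index of the experts' expected utilities, and we determine exactly which indices occur. The mean and the maximum do. The median and the minimum do not. An expert who could overturn the decision by promoting another action must be paid in a non-negative number of shares in the principal's project.

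We then ask which of these mechanisms can operate like a prediction market. If participation is voluntary and an expert who agrees with another earns nothing, the mechanism is almost everywhere a second-price auction for the right to decide. If it is instead voluntary and anonymous, with bounded loss and a fixed incentive margin, then a bounded number of sufficiently optimistic experts can overrule all the others, however many there are.

**Keywords:** mechanism design, decision markets, decision scoring rules, decision auctions, contingent contracts, Roberts' theorem

## 1 Introduction

Imagine a city that will build one of several flood defenses. It asks a number of engineers how each design would perform, and they disagree. The city can tie their fees to the performance of the design it builds, but it will never learn how the others would have done. It is also unwilling to build a design drawn by lottery just to test the forecasts. Which ways of turning forecasts into a decision can be supported by payments that keep the engineers honest? Can the city follow the median forecast? Can it invite everyone to take part without its bill growing with the crowd?

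For one expert, Oesterheld and Conitzer (2019) show that honest recommendations are elicited by selling the expert shares in the project, and that only the mean of his forecast can be strictly elicited. For several experts, they assume a common prior, because subjective forecasts seem to offer no principled method of aggregation. The decision rule is then given, and only payments remain to be designed. They leave open what the counterpart of a prediction market for decisions should be, and suggest an auction as a candidate.

We study the model without a common prior and leave both the decision rule and the payments open. We require honesty in dominant strategies, strict losses from lies that change the decision, and respect for unanimous rankings. There must be at least three actions. The last two requirements and our conclusions all allow a null set of exceptions, which accommodates ties.

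In Section 2, we show that these incentives themselves impose a method of aggregation. The principal must reduce every forecast to its expected utility, combine these numbers by a monotone function that is the same for all actions, and take the action with the highest result (Theorem 4). We then determine exactly which functions can be used (Theorem 6). This is a counterpart for decision elicitation of Roberts' (1979) characterization of dominant-strategy mechanisms. The prohibition on short-selling by influential experts comes out as a consequence (Corollary 7).

In Section 3, we apply the characterization to the search for a decision market. Prediction markets pay nothing for repeating what has been said. Among our mechanisms, this property and voluntary participation single out the second-price decision auction (Theorem 9). Prediction markets also have bounded loss. An anonymous, voluntary mechanism with bounded loss and a fixed incentive margin must let a bounded number of optimists overrule a crowd of any size (Theorem 10).

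### 1.1 General notation

Let $\Omega$ be a finite set of outcomes and $u:\Omega\to\mathbb R$ a non-constant utility function. Put $L=\min u$, $H=\max u$ and $I=(L,H)$. A *forecast* is an element of $X$, the set of full-support distributions on $\Omega$. Its *mean* is $\mu(p)=\sum_\omega p(\omega)u(\omega)\in I$. We also apply $\mu$ to differences of forecasts and, entry by entry, to vectors of forecasts.

For real vectors, $x\gg y$ means $x_i>y_i$ for all $i$. For vectors of forecasts it means $\mu(x)\gg\mu(y)$, and we say that $x$ *dominates* $y$. The vector $x_{-i}$ omits entry $i$.

"Null" and "almost every" (a.e.) refer to Lebesgue measure. A subset of $I$ is null iff its preimage under $\mu$ is null. We often use Fubini's theorem in the form that almost every section of a null set is null.

## 2 Eliciting from experts with subjective beliefs

### 2.1 Setting

The principal (she) chooses from a finite set $A$ with $|A|\ge3$. There are $n\ge2$ experts (each he). Expert $i$ has a belief $P_i=(P_i^a)_{a\in A}\in X^A$ and maximizes his expected payment. A *profile* is $P=(P_1,\dots,P_n)$. The *column* of action $a$ is $P^a=(P_1^a,\dots,P_n^a)$.

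A *mechanism* consists of a Borel decision rule $D$ from reported profiles to $A$, and payments $s_i(P,\omega)\in\mathbb R$, where $\omega$ is the outcome of $D(P)$. We say that $D(P)$ *wins* at $P$. The *contract* of expert $i$ at $P$ is the affine function
$$\ell_{i,P}(p)=\sum_\omega p(\omega)s_i(P,\omega).$$

**Definition 1.** A mechanism is *proper* if, whenever $P$ and $P'$ differ only in the report of expert $i$,
$$\ell_{i,P'}\big(P_i^{D(P')}\big)\le \ell_{i,P}\big(P_i^{D(P)}\big).\tag{1}$$
It is *right-action proper* if, in addition, there is a null set of profiles such that (1) is strict whenever $P,P'$ lie outside it and $D(P)\ne D(P')$. It is *Paretian* if, at a.e. profile, no column dominates that of the winner.

Some strictness is needed, since zero payments make every decision rule proper. The Pareto condition is the only link we impose between the mechanism and $u$. In particular, we do not assume that the mechanism is continuous, monotone, or symmetric in the actions.

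Fix a right-action proper, Paretian mechanism. Call a profile *regular* if it lies outside both exceptional null sets.

Given $i$ and $P_{-i}$, let $G_a$ be the supremum of the contracts that $i$ can obtain with reports that make $a$ win. If there are no such reports, put $G_a=-\infty$.

**Lemma 1.**

(a) *Each $G_a$ is either identically $-\infty$ or finite, convex and continuous on $X$. The winner $a$ at $P$ maximizes $G_a(P_i^a)$. The contract $\ell_{i,P}$ lies below $G_a$ and touches it at $P_i^a$.*

(b) *Suppose two regular profiles differ only in one expert's report and have different winners $a$ and $b$. Then he has changed his forecast for $a$ or for $b$.*

*Proof.* (a) By (1), every $G_b(P_i^b)$ is at most the honest expected payment, and equality holds for the winner. A finite supremum of affine functions on the relatively open convex set $X$ is convex and continuous.

(b) Otherwise the two strict instances of (1) would rank the same two numbers in opposite ways. ∎

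### 2.2 Only an index of the means matters

We first extract pairwise comparisons from the mechanism. Fix columns $x$ for $a$ and $y$ for $b$. Consider the completions of the profile in which $x$ dominates all remaining columns. These form a product set over the experts.

For a.e. $(x,y)$, the winner is a.e. constant on this set. To see this, draw two completions independently and pass from one to the other, one expert at a time. Almost surely all these profiles are regular. Their winners lie in $\{a,b\}$, so they coincide by Lemma 1(b).

The same holds for completions dominated by $y$. The two sets of completions overlap in positive measure, so the constant is the same. Put $F_{ab}(x,y)=1$ if it is $a$, and $0$ otherwise. These functions are measurable, $F_{ab}(x,y)=1-F_{ba}(y,x)$ a.e., and we have the following rule.

> **Pairwise rule.** At a.e. profile in which one of $a,b$ dominates all actions outside $\{a,b\}$, the winner is $a$ if $F_{ab}(P^a,P^b)=1$, and $b$ otherwise.

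So far these comparisons could depend on the names of the actions or on the variances of forecasts. They could even favor an action because an expert dislikes it. We exclude all this by letting a third action act as a near-copy of one of the two.

**Lemma 2.** *All the $F_{ab}$ agree a.e. with one function $F$. For every expert $j$ and a.e. $(y,x,q)$ with $\mu(q)<\mu(x_j)$,*
$$F(y,x)\le F\big(y,(q,x_{-j})\big).$$

*Proof.* Fix distinct $a,b,c$ and an expert $j$. Draw columns $x,y$ independently and uniformly. Let either $z=x$ or $z=(q,x_{-j})$, where $q$ is uniform among forecasts with mean below $\mu(x_j)$. We show in both cases that almost surely
$$F_{ba}(y,x)\le F_{bc}(y,z).\tag{2}$$

For each expert $k$, draw independent bounded vectors $\eta_k,\eta_k'$ with densities on $\{v:\sum_\omega v(\omega)=0\}$, supported so that $\mu(\eta'_k)<\mu(\eta_k)<0$. Put
$$z_k^\varepsilon=z_k+\varepsilon\eta_k,\qquad x_k^\varepsilon=z_k+\varepsilon\eta_k'.$$
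We work on the event that these points lie in $X$, whose probability tends to one as $\varepsilon\to0$.

Give $a,b,c$ the columns $x,y,z^\varepsilon$. For any further action, draw expert $k$'s forecast uniformly among those with mean below $\mu(x_k^\varepsilon)$. Now replace $x_k$ by $x_k^\varepsilon$, one expert at a time in a fixed order, with $j$ last. Each profile in this sequence has a density and so avoids any given null set almost surely.

At the start, $a$ dominates all actions outside $\{a,b\}$. At the end, $c$ dominates all actions outside $\{b,c\}$. Suppose $F_{ba}(y,x)=1$ and $F_{bc}(y,z^\varepsilon)=0$. Then $b$ wins at the start and $c$ at the end. Only column $a$ changes, so by Lemma 1(b) the first change of winner is from $b$ to $a$. It therefore occurs before the last step, at some expert $k\ne j$.

For this expert, consider the convex set
$$K=\{p\in X:G_a(p)\le G_b(y_k)\}.$$
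Properness gives $x_k\in K$, and strictness gives $x_k+\varepsilon\eta'_k\notin K$. But $K$ is determined by $y_k$ and the other experts' reports, which are independent of $x_k$. For any vector $v$, each line parallel to $v$ meets $\{p\in K:p+v\notin K\}$ in length at most $|v|$. Our event therefore has probability $O(\varepsilon)$, uniformly in $K$.

Summing over $k$ gives
$$\Pr[F_{ba}(y,x)>F_{bc}(y,z^\varepsilon)]\to0.$$
Translation is continuous in $L^1$ and $(y,z)$ has a density, so $F_{bc}(y,z^\varepsilon)\to F_{bc}(y,z)$ in probability. This proves (2).

With $z=x$, exchanging $a$ and $c$ gives $F_{ba}=F_{bc}$ a.e., and hence also $F_{ab}=F_{cb}$. These identities connect all ordered pairs of actions. The other choice of $z$ gives the claimed inequality. ∎

Write $x\succ y$, and say that $x$ *beats* $y$, if $F(x,y)=1$. We next show that these comparisons determine the decision even when no action is dominated. We cannot simply lower the other columns until they are dominated, since for all we know lowering a column may make it win.

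**Lemma 3.** *At a.e. profile, the winner's column beats every other column.*

*Proof.* For each expert $i$, draw an infinite sequence $X_i$ of independent uniform forecasts. We consider only profiles in which each expert $i$ uses distinct members of $X_i$. There are countably many, so almost surely all of the following hold:

- Each $X_i$ is dense, and its members have distinct means.
- All these profiles are regular and obey the pairwise rule with $F$.
- Of any two columns in such a profile, exactly one beats the other.
- The relation $y\succ x$ is preserved when an entry of $x$ is replaced by one with a lower mean, or an entry of $y$ by one with a higher mean.

The last property follows from Lemma 2 and antisymmetry. It suffices to prove the claim for these profiles, because the first $|A|$ draws of each expert form a uniform profile.

For $B\subseteq A$, a *$B$-profile* is one in which every action in $B$ dominates every action outside $B$. Its winner lies in $B$. We prove by induction on $|B|$ that the winner beats all other members of $B$. The case $|B|=2$ is the pairwise rule, and $B=A$ is the lemma.

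Let $|B|\ge3$. Suppose that for some $b,c\in B$ there is a $B$-profile $P$ at which $b$ wins although $P^c\succ P^b$. An *inversion* is a pair $(j,a)$ with $a\in B\setminus\{b,c\}$ and $\mu(P_j^a)>\mu(P_j^c)$. Choose $P$ with as few inversions as possible. It has at least one, by the pairwise rule. We claim:

> $(*)$ At a $B$-profile $Q$ with $Q^c\succ Q^b$ and fewer inversions than $P$, the winner lies in $B\setminus\{b\}$ and beats its other members.

Indeed, lower column $b$ entry by entry until it is dominated by the rest of $B$, keeping it above the actions outside $B$. By minimality, $b$ never wins along the way. By Lemma 1(b), the winner stays the same. The final profile is a $(B\setminus\{b\})$-profile, so the induction hypothesis gives $(*)$.

Take an inversion $(j,a)$ of $P$. Let $P[p,q]$ result from replacing $j$'s forecasts for $a$ and $c$ by $p$ and $q$, and write $P=P[p_0,q_0]$. All new forecasts below are unused members of $X_j$ whose means exceed those that $j$ gives to actions outside $B$. Statement $(*)$ then applies to $P[p,q]$ whenever $\mu(p)<\mu(q)$ and $\mu(q)\ge\mu(q_0)$.

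Choose $p_1,q_1$ with $\mu(p_1)<\mu(q_0)$ and $\mu(q_1)>\mu(p_0)$. By $(*)$ and Lemma 1(b), $a$ wins at $P[p_1,q_0]$ and $c$ wins at $P[p_0,q_1]$. Let $\ell$ be $j$'s contract at $P[p_1,q_0]$. Strictness gives
$$\ell(p_1)>\ell_{j,P}(P_j^b)>\ell(p_0).$$
Moving from $p_1$ directly away from $p_0$ thus raises $\ell$ and lowers the mean. By density there is $p_2$ with $\mu(p_2)<\mu(p_1)$ and
$$G_a(p_2)\ge\ell(p_2)>\ell(p_1)=G_a(p_1).$$

Action $c$ beats the other members of $B\setminus\{b\}$ at $P[p_0,q_1]$. It still does at $P[p_2,q_1]$, so by $(*)$ it wins there. Consequently
$$G_c(q_0)\le G_a(p_1)<G_a(p_2)\le G_c(q_1).$$
By continuity and density, there is $q_2$ near the segment from $q_0$ to $q_1$ with $\mu(q_2)>\mu(q_0)$ and
$$G_a(p_1)<G_c(q_2)<G_a(p_2).$$

Every action $d\notin\{a,c\}$ has $G_d(P_j^d)\le G_a(p_1)$. So $c$ wins at $P[p_1,q_2]$, and $a$ wins at $P[p_2,q_2]$. By $(*)$, replacing $p_1$ with the lower forecast $p_2$ has made $a$ beat $c$ where it previously lost. This is a contradiction. ∎

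**Definition 2.** An *index* is a Borel function $W:I^n\to\mathbb R$ that is non-decreasing in each coordinate and has null level sets. A mechanism *maximizes* $W$ if, at a.e. profile, its winner is the unique maximizer of $W(\mu(P^a))$.

Note that $x\gg y$ implies $W(x)>W(y)$, since otherwise $W$ would be constant on a box.

**Theorem 4.** *With at least three actions, every right-action proper, Paretian mechanism maximizes an index. If its decision is a.e. invariant under permutations of the experts, the index can be taken to be symmetric.*

*Proof.* Almost every triple of columns can be completed with dominated columns to a regular profile satisfying Lemma 3. One member of the triple then beats the other two. So $\succ$ is almost surely transitive on independent uniform columns.

Let $V(x)$ be the probability that $x$ beats a uniform column. By transitivity, $x\succ y$ implies $V(x)\ge V(y)$ for a.e. pair. Among $k+1$ independent columns exactly one beats all others, so $\mathbb E[V^k]=1/(k+1)$ for every $k$. Thus $V$ is uniformly distributed on $[0,1]$, and ties have probability zero. By Lemma 3, the winner a.e. uniquely maximizes $V$.

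For $t\in I^n$ define
$$W(t)=\operatorname{ess\,sup}\{V(y):\mu(y)\ll t\}.$$
This function is non-decreasing and lower semicontinuous. By the Pareto condition, $x\gg y$ implies $x\succ y$ for a.e. pair. Hence a.e. column $x$ satisfies
$$W(\mu(x))\le V(x)\le W(t)\quad\text{for all rational }t\gg\mu(x).$$

A non-decreasing function on $I^n$ is continuous a.e. Indeed, it has countably many jumps on each line parallel to $(1,\dots,1)$, and continuity at a point along that line implies continuity there. Therefore $V=W\circ\mu$ a.e. The level sets of $W$ are null because $V$ has no atoms. Each step of the construction preserves symmetry in the experts. ∎

### 2.3 Characterization

It remains to determine which indices can be supported by payments. Fix an expert $i$. For a vector $\alpha\in I^{n-1}$ of the others' means, let $w_\alpha(r)=W(r,\alpha)$, with $r$ in position $i$. We call $w_\alpha$ a *section*. Define
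$$\rho_\alpha=\sup\{r\in I:w_\alpha(r)=\inf w_\alpha\},\qquad
\xi_\alpha(v)=\inf\{r\in(\rho_\alpha,H):w_\alpha(r)>v\},$$
where an empty supremum is $L$ and an empty infimum is $H$. Reports below $\rho_\alpha$ all give the same index. The *exchange map*
$$T_{\alpha\beta}=\xi_\alpha\circ w_\beta$$
tells us what the expert must report about an action that the others rate $\alpha$ in order to match a given report about one they rate $\beta$.

**Definition 3.** An index is *admissible* if, for every expert and a.e. $(\alpha,\beta)$, the following hold for $T=T_{\alpha\beta}$.

- **(A1)** The section $w_\alpha$ is strictly increasing on $(\rho_\alpha,H)$.
- **(A2)** The map $T$ is continuous on $I$.
- **(A3)** On the possibly empty interval $J=\{t\in I:t>\rho_\beta,\ \rho_\alpha<T(t)<H\}$, the map $T$ is locally Lipschitz and $T'=f/h$ a.e. Here $f,h$ are positive and non-decreasing, and $h$ is bounded if $\sup T(J)<H$.

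Condition (A1) says that once an expert's optimism starts to count, further optimism always counts. It makes $\xi_\alpha$ continuous. Apart from the endpoint condition, (A3) says that $\log T'$ has locally bounded variation.

Suppose our mechanism maximizes $W$. Call $P_{-i}$ *typical* if, for a.e. $P_i$, the profile is regular and its winner uniquely maximizes the index. Almost every $P_{-i}$ is typical. Given $P_{-i}$, we write $w_a,\rho_a,\xi_a$ for the objects belonging to action $a$. A section *crosses* $v$ at $\tau\in I$ if it is below $v$ to the left of $\tau$ and above $v$ to the right.

**Lemma 5.** *Let $P_{-i}$ be typical.*

(a) *Suppose $w_a(r)>\inf w_c$ for all $c\ne a$, and $w_b$ crosses $w_a(r)$ at $\tau$, where $b\neq a$. Let $\mu(q)=\tau$. Then $G_a(p)\ge G_b(q)$ whenever $\mu(p)\ge r$, with equality if $\mu(p)=r$.*

(b) *Let $r<r'$. Suppose that, for a positive-measure set of $i$'s forecasts for the actions other than $a$, their highest index lies strictly between $w_a(r)$ and $w_a(r')$. Then $G_a$ is not constant on any non-empty open subset of $\{p:\mu(p)>r'\}$.*

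*Proof.* (a) Give the remaining actions forecasts with index below $w_a(r)$. Then $a$ wins for a.e. $p,q$ with $\mu(p)>r$ and $\mu(q)<\tau$. Likewise $b$ wins for a.e. $p,q$ with $\mu(p)<r$ and $\mu(q)>\tau$. Apply Lemma 1(a) and take limits.

(b) Suppose $G_a$ is constant on such a set. Choose two regular profiles that differ only in $i$'s forecast for $a$. At the first, that forecast lies in the open set and $a$ wins. At the second, its mean is below $r$ and $a$ loses. The first contract touches a locally constant function from below, so it is constant. Both beliefs therefore assign the same values to the two reports, contrary to strictness. ∎

**Theorem 6.** *With at least three actions, an index is maximized by some right-action proper, Paretian mechanism iff it is admissible. Hence, up to null sets, the decision rules of these mechanisms are exactly the maximizers of admissible indices.*

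*Proof.* The second statement follows from the first and Theorem 4.

"⇒" Fix $i$. By Fubini, for a.e. $(\alpha,\beta)$ we can assign these vectors to two actions, pick vectors for the remaining actions from any set of positive measure, and obtain a typical $P_{-i}$. All choices below are made in this way.

*Condition (A1).* If it fails, there are rationals $r_0<r_1<r_2$ and $v$ such that
$$w_\alpha(r_0)<v<w_\alpha(r_1)=w_\alpha(r_2)$$
on a set of positive measure. By the Lebesgue density theorem, the pairs $\alpha\gg\beta$ in this set also have positive measure. Assign $\beta$ to $a$, $\alpha$ to $b$, and vectors $\ll\beta$ to the other actions.

Put $M=w_\beta(r_1)$. Then $w_\alpha(r_0)<M<w_\alpha(r_1)$. Moreover, $w_\alpha$ cannot equal $M$ on an interval, since ties for the highest index would then have positive measure. So $w_\alpha$ crosses $M$, and Lemma 5(a) makes $G_a$ constant on $\{r_1<\mu<r_2\}$. But for $r<t<r_0$ we have
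$$w_\beta(r)<w_\alpha(t)<w_\beta(r_1).$$
With low forecasts for the remaining actions, this contradicts Lemma 5(b).

*Condition (A2).* We may assume that $W$ is continuous at $(r,\alpha)$ for a.e. $r$. Suppose $T$ jumps at $\tau$, and let $U=(T(\tau-),T(\tau+))$. By (A1), $w_\beta$ crosses $w_\alpha(r)$ at $\tau$ for every $r\in U$.

Choose $r_1<r_2<r_3$ in $U$ with $W$ continuous at $(r_2,\alpha)$. Assign $\alpha$ to $a$ and $\beta$ to $b$. Assign to each remaining action a vector $\alpha'\ll\alpha$ so close to $\alpha$ that
$$w_\alpha(r_1)<w_{\alpha'}(t)<w_\alpha(r_3)\quad\text{for }t\in(r_2,r_3).$$
Lemma 5(a) makes $G_a$ constant on $\mu^{-1}(U)$. Lemma 5(b) forbids this: give $b$ a mean below $\tau$ and the remaining actions means in $(r_2,r_3)$.

*Condition (A3).* First, $T$ is strictly increasing on $J$, because an interval on which it is constant would produce a jump of $T_{\beta\alpha}$.

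Assign $\alpha$ to $a$, $\beta$ to $b$, and vectors below both to the other actions. For $t\in J$, the section $w_\alpha$ crosses $w_\beta(t)$ at $T(t)$. By Lemma 5(a), with the roles of $a$ and $b$ exchanged, there are non-decreasing functions $g_b$ on $J$ and $g_a$ on $T(J)$ such that
$$G_b=g_b\circ\mu,\qquad G_a=g_a\circ\mu,\qquad g_b=g_a\circ T$$
on the corresponding domains. Both functions are convex.

For $t<t'$ in $J$, every $r\in(T(t),T(t'))$ satisfies $w_\beta(t)<w_\alpha(r)<w_\beta(t')$. Lemma 5(b) thus shows that $g_b$, and hence $g_a$, is strictly increasing. Their right derivatives are therefore positive and non-decreasing on these open intervals. So $T=g_a^{-1}\circ g_b$ is locally Lipschitz, and a.e.
$$T'=\frac{g_b'}{g_a'\circ T}.$$
If $\sup T(J)<H$, then $G_a$ is Lipschitz near a forecast with that mean, so the denominator is bounded.

"⇐" Let $D$ maximize $W$ everywhere, breaking ties in a fixed order. This rule is Paretian. Fix $i$ and $P_{-i}$. If (A1)–(A3) fail for some pair of actions, which happens on a null set, pay $i$ nothing. Also pay him nothing if some constant section lies weakly above all the others. In that case he cannot change the decision except at ties.

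Otherwise let $b$ be the first action with the largest $\sup w_b$. By (A1), no section attains this value. Put
$$v_0=\max_a\inf w_a,\qquad t_0=\xi_b(v_0)<H,\qquad T_a=\xi_b\circ w_a<H.$$
Let $\kappa_a=\inf\{r\in I:T_a(r)>t_0\}$. Then $\kappa_a\ge\rho_a$ and $\kappa_b=t_0$.

We first construct a common rescaling that makes all the $T_a$ convex. Let $a\neq b$ have $\kappa_a<H$. By (A2), (A3) and the continuity of $\xi_b$, the map $T_a$ is a locally bi-Lipschitz bijection from $(\kappa_a,H)$ to some $(t_0,t_a)$, with derivative $f_a/h_a$. Put $\psi_a=h_a\circ T_a^{-1}$. If $t_a<H$, extend $\psi_a$ to $(t_0,H)$ by its supremum, which is finite.

Let $\Phi(t)=0$ for $t\le t_0$. For $t>t_0$ let
$$\Phi(t)=\int_{t_0}^t\prod_a\psi_a(z)\,dz,$$
where the product runs over the actions just considered. For every action define $g_a=\Phi\circ T_a$. This function is continuous and vanishes up to $\kappa_a$. Beyond $\kappa_a$, its derivative is a.e. $f_a\prod_{c\ne a}(\psi_c\circ T_a)$ if $a\ne b$, and $\Phi'$ if $a=b$. These derivatives are positive and non-decreasing, so every $g_a$ is convex.

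If $a$ wins and $i$ reported mean $r$ for it, pay him
$$g_a(r)+g_a'(r)\,(u(\omega)-r),\tag{3}$$
using the left derivative. If his true means are $(r_c)_{c\in A}$, no report earns more than $\max_c g_c(r_c)$ in expectation. Honesty earns exactly this amount, because all the $g_c$ are the same non-decreasing function of the index. So the mechanism is proper.

For strictness we need
$$r<\kappa_a\ \Longrightarrow\ w_a(r)\le v_0.\tag{4}$$
For $a=b$ this follows from the definition of $t_0$. Suppose it fails at $r$ for some $a\neq b$. For $t>t_0$ we have $w_b(t)>w_a(r')$ for all $r'<\kappa_a$. If $t_0=L$, this gives $\inf w_b>v_0$, which is impossible. If $t_0>L$, then $\xi_a(w_b(t))$ is at most $r$ for $t<t_0$ and at least $\kappa_a$ for $t>t_0$. This contradicts (A2), proving (4).

Discard the profiles with tied indices, with $r_a=\kappa_a$ for some $a$, or with $T_a(r_a)=T_c(r_c)>t_0$ for some $a\ne c$. These conditions are Borel and define a null set. By (4), an action $a$ can now win with $g_a(r_a)=0$ only if it is the unique action with $\inf w_a=v_0$.

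Suppose a lie changes the winner from $a$ to $c$. If $g_a(r_a)>0$, the lie earns at most $g_c(r_c)<g_a(r_a)$. If $g_a(r_a)=0$, then $a$ is that unique action, so the contract for $c$ has positive slope. This contract lies below $g_c$, which vanishes near $r_c$, so its expected value is negative. In both cases the lie is strictly costly. ∎

### 2.4 Interpretation and examples

#### 2.4.1 Influential experts hold shares

The payments (3) sell shares in the principal's utility. For an expert who could promote another action to first place, there is no alternative.

**Corollary 7.** *Let a right-action proper, Paretian mechanism maximize $W$. At a.e. profile $P$, with winner $a$, the following holds for each expert $i$. If $\sup w_b>W(\mu(P^a))$ for some $b\ne a$, then*
$$s_i(P,\omega)=f\,u(\omega)+C$$
*for numbers $f\ge0$ and $C$. If, in addition, $\inf w_a$ is below the second-highest index at $P$, then $f>0$.*

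*Proof.* We may assume that $P_{-i}$ is typical and $w_a$ is continuous at $\mu(P_i^a)$. For $r$ near that point, $w_a(r)$ is below $\sup w_b$ and above $\inf w_c$ for all $c\ne a$. By (A1), $w_b$ crosses it. Lemma 5(a) shows that near $P_i^a$ the function $G_a$ is a non-decreasing function of the mean.

The contract touches $G_a$ from below at $P_i^a$. It therefore cannot increase in any direction in which $\mu$ does not increase. Hence it equals $f\mu+C$ with $f\ge0$.

Under the additional condition, $i$ can change the winner by lowering only his forecast for $a$. For a.e. $P$ he can do so with both profiles regular. A constant contract would violate strictness, as in Lemma 5(b). ∎

#### 2.4.2 Which indices are admissible

Every index with a $C^2$ extension to $[L,H]^n$ whose partial derivatives are positive is admissible. In this case $\log T'$ is Lipschitz on $J$, so we can take $h(t)=e^{Kt}$ and $f=hT'$ for large $K$. Thus contingent payments support far more than weighted averages. The maximum and the sum of the $k$ largest entries are also admissible, since their exchange maps have slope one on $J$.

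The minimum, the median for $n\ge3$, and means that trim the highest report all violate (A1). They stop listening to an expert once he is sufficiently optimistic. No payments make them right-action proper.

#### 2.4.3 The scope of the assumptions

Three actions are necessary. With two actions and three experts, give experts 1 and 2 a share each and follow them when they agree. Otherwise choose the action under which expert 3 finds a fixed outcome $\omega_0$ more likely. Pay him one unit whenever $\omega_0$ occurs. This mechanism is right-action proper and Paretian. Yet its decision need not depend only on means, and if $\omega_0$ is the worst outcome, an influential expert bets against the principal.

Theorem 4 also covers some experts who learn from one another. Suppose that after seeing $P_{-i}$, expert $i$ would update $P_i^a$ by Bayes' rule, with a positive likelihood depending only on $a$ and $P_{-i}$. Impose (1) for the updated beliefs, and keep the Pareto condition for the reported ones. Contracts then become linear-fractional in the expert's own forecast. They remain strictly monotone or constant along each line, and the $G_a$ remain continuous with convex sublevel sets. Lemmas 2 and 3 use no more than this about their shape.

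### 2.5 Related work

#### 2.5.1 Contingent contracts and Roberts' theorem

The closest result is that of Deb and Mishra (2014). In their model, agents' payoffs are contractible and contracts are increasing in those payoffs. They show that a broad class of welfare maximizers is implementable, including the Rawlsian rule. They obtain a converse under further conditions, including an independence axiom.

In our model, types are distributions and payments are unrestricted. Monotonicity, independence across actions and dependence on means all have to be derived, and we use strict incentives and the Pareto condition to do so. Strictness on a continuum of beliefs also produces the restrictions of Theorem 6, which exclude the Rawlsian rule.

Without contingent payments, Roberts (1979) obtains affine maximizers on an unrestricted domain. Mishra and Sen (2012) obtain weighted sums on interval domains under neutrality. We follow their plan of extracting an ordering of columns. Their argument starts from a monotonicity property that arbitrary contingent payments do not directly provide, and Lemmas 2 and 3 take its place. Lemma 1(b) resembles the non-bossiness condition from which Mishra and Quadir (2014) derive scoring representations of auctions.

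#### 2.5.2 Scoring rules for decisions

Othman and Sandholm (2010) introduced decision scoring, and Chen et al. (2014) showed how randomizing over all actions restores strict properness. The use of convex functions and their tangents is standard (Gneiting and Raftery, 2007). Lemma 5(a) extends the indifference argument of Oesterheld and Conitzer (2019).

Cai et al. (2013) combine scoring rules with Groves (1973) payments. They show that bidders' values plus a function of their forecasts can be truthfully maximized iff that function is convex in each forecast. York, Dahleh and Parkes (2021) use related constructions for lending. These papers start from a given objective, whereas Theorem 4 shows that an objective must exist. The rescaling in Theorem 6 is related to the classical problem of concavifying preferences (Kannai, 1977).

Hudson (2025) elicits full forecasts with deterministic decisions through zero-sum competition. His result concerns Nash equilibrium among experts who know the same true distributions.

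## 3 Mechanisms that resemble markets

### 3.1 Setting

We now formalize several attractions of prediction markets. A mechanism is:

- *voluntary* if an honest expert's expected payment is always non-negative;
- *ungated* if that expected payment is zero whenever his belief equals another expert's report;
- *anonymous* if its decision is a.e. invariant under permutations of the experts;
- of *loss at most $\Lambda$* if $\sum_i s_i(P,\omega)\le\Lambda$ for all $P$ and $\omega$.

Scaling down all payments reduces the loss, so we also need a measure of the strength of incentives. For $\gamma>0$, say that $i$ is *$\gamma$-far from pivotal* at $P$ if a.e. report whose means all differ from his by less than $\gamma$ leads to $D(P)$. The mechanism has *margin* $(\gamma,\delta)$, with $\delta>0$, if such an expert loses at least $\delta$ from any lie that changes the decision. As in Definition 1, we require this only between profiles outside a null set.

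Both of our applications examine profiles at which the actions are nearly tied. Write $\rho_i(x)$ for the number $\rho_{x_{-i}}$ belonging to expert $i$.

**Lemma 8.** *Let a right-action proper, Paretian mechanism maximize $W$, and let $S\subseteq I^n$ have positive measure. There is a profile with winner $a$ and $x=\mu(P^a)\in S$ at which the following hold.*

(a) *Each expert with $\rho_i(x)<H$ is paid $f_iu(\omega)+C_i$ with $f_i\ge0$. If $x_i>\rho_i(x)$, then $f_i>0$.*

(b) *If the mechanism is voluntary with margin $(\gamma,\delta)$, each expert with $x_i>\rho_i(x)+2\gamma$ expects at least $\delta$.*

*Proof.* By Fubini, choose a column $P^a$ with mean vector $x\in S$ such that its sections satisfy (A1) and almost all completions avoid the exceptional sets. We may also require $W$ to be continuous at $x$ and at $(t,x_{-i})$ for every $i$ and a.e. $t$. Give each other action a column with mean vector $y\ll x$ close to $x$. Then $a$ wins.

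(a) If $\rho_i(x)<H$, choose a continuity point $t>\max\{x_i,\rho_i(x)\}$. For $y$ close enough to $x$, we have $W(t,y_{-i})>W(x)$. If $x_i>\rho_i(x)$, we can also ensure $W(y)>\inf w_a$. Apply Corollary 7.

(b) Choose a continuity point $t\in(\rho_i(x),x_i-2\gamma)$, and take $y$ so close that $W(t,y_{-i})>\inf w_a$. Change $i$'s beliefs about all actions other than $a$ to have means in $(t,x_i-2\gamma)$. Then $a$ still wins, and he is $\gamma$-far from pivotal.

If he now reports a sufficiently low forecast for $a$, another action wins. His forecast for that action is honest, so voluntary participation gives this lie a non-negative expected payment. By Fubini, both profiles can be chosen outside the exceptional sets. The margin therefore gives $G_a(P_i^a)\ge\delta$. This is also his expected payment at the original profile. ∎

### 3.2 Ungated participation forces an auction

In a *second-price decision auction*, each expert bids the highest mean in his report. The highest bidder's favored action is taken, and the other experts receive nothing. If his bid is $r$ and the second-highest bid is $\pi<r$, he receives
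$$f(r)\,(u(\omega)-r)+\int_\pi^r f(t)\,dt.\tag{5}$$
Here $f$ is positive and non-decreasing on $(\pi,H)$ and may depend on the others' reports. If the highest bids tie, nobody is paid.

For $f=1$, he buys one share at the second price, as in Vickrey (1961). In general, (5) is a single-expert scoring rule of Oesterheld and Conitzer (2019, Theorem 3), with share prices starting at the second-highest bid.

**Theorem 9.** *Every second-price decision auction is right-action proper, Paretian, voluntary and ungated. Conversely, with at least three actions, every mechanism with these four properties takes the highest bidder's favored action at a.e. profile. For every $i$ and a.e. $P_{-i}$, there is an $f$ for which it pays $i$ as in such an auction at a.e. $P_i$.*

*Proof.* In an auction, let $\pi$ be the highest competing bid. Put $g(r)=\int_\pi^r f$ for $r>\pi$, and $g(r)=0$ otherwise. Every available contract is a tangent to this convex function. Honesty earns $g$ evaluated at the expert's highest mean, which is optimal.

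Away from ties, a lie that changes the action is strictly worse. The highest bidder either gives up his positive payoff or holds shares in an action with a lower mean. Any other expert must buy shares for more than he thinks they are worth. The other three properties are immediate.

For the converse, let $W$ be given by Theorem 4. We claim that a.e.
$$\rho_i(x)\ge\max_{j\ne i}x_j.\tag{6}$$
Otherwise, for some $j$, the set $\{x:\rho_i(x)<x_i<x_j\}$ has positive measure. Lemma 8 gives a profile at which $i$ holds a positive number of shares and $x_i<x_j$. His contract has non-negative value at mean $x_i$, and hence positive value at $x_j$. If his true belief were $P_j$, he would gain by reporting $P_i$, since honesty would earn zero. This proves (6).

Now take a.e. $x,y$ with $\max x>\max y$. Replace the non-maximal entries of $x$, one at a time, with independent uniform values in $(\max y,\max x)$. By (6), this almost surely leaves $W$ unchanged. The resulting vector dominates $y$, so $W(x)>W(y)$. Thus the mechanism maximizes the index $\max_i x_i$, which we use from now on.

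Fix a typical $P_{-i}$ whose highest mean $\pi$ belongs to a unique action $a_0$. Each other section crosses $\pi$ at $\pi$. By Lemma 5(a), $G_{a_0}$ is constant on $\{\mu\le\pi\}$. The constant is non-negative by voluntary participation. It is non-positive because $i$ could share the highest bidder's belief. So $i$ has the zero contract whenever he is outbid.

For $r>\pi$, every section crosses $r$ at $r$. By Lemma 5(a), all the $G_a$ agree on $\{\mu>\pi\}$ with $g\circ\mu$, for one convex non-decreasing $g$ with $g(\pi+)=0$. If $g$ vanished on an interval, $i$ would there be indifferent between winning with an action other than $a_0$ and losing. Strictness excludes this, so the right derivative $f=g'$ is positive. Wherever $g$ is differentiable, the contract touching it is (5). ∎

### 3.3 Bounded loss lets a few optimists decide

The auction listens only to the most optimistic expert. A principal who is willing to pay a subsidy might hope to give the rest of the crowd a say. But with any fixed subsidy and margin, a fixed number of experts can still overrule them.

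**Theorem 10.** *Consider a right-action proper, Paretian, anonymous and voluntary mechanism with at least three actions and loss at most $\Lambda$. Then $\Lambda>0$.*

*Suppose also that it has margin $(\gamma,\delta)$, and let $k\ge1$ be an integer with $\Lambda<(k+1)\delta$. At a.e. profile, if $k$ experts each rate an action $b$ more than $2\gamma$ above every expert's mean for $a$, then $a$ is not chosen.*

The number $k$ does not depend on $n$. For example, let everyone agree that $a$ is worth about $t$ and that all actions other than $a$ and $b$ are worse. Then $k$ experts who value $b$ somewhat above $t+2\gamma$ get their way, even if all other experts expect $b$ to be a disaster.

*Proof.* Take a symmetric index $W$ from Theorem 4. If $\alpha_1>\dots>\alpha_{n-1}$, then for $r>\alpha_1$ and $r'<\alpha_{n-1}$,
$$(r,\alpha_1,\dots,\alpha_{n-1})\gg(\alpha_1,\dots,\alpha_{n-1},r').$$
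By symmetry, $w_\alpha(r)>w_\alpha(r')$. Hence $\rho_i(x)<H$ for all $i$ and a.e. $x$.

At the profiles of Lemma 8, every expert therefore holds a non-negative number of shares. If the best outcome occurs, each receives at least his expected payment, which is non-negative. Taking $S=\{x:x_1>\rho_1(x)\}$, expert 1 receives strictly more. So $\Lambda>0$.

Call entry $i$ of $x$ *deep* if $x_i>\rho_i(x)+2\gamma$. By Lemma 8(b), a.e. $x$ has at most $k$ deep entries. Otherwise the principal would sometimes pay at least $(k+1)\delta$.

If $k\ge n$, the theorem follows from the Pareto condition. So let $k<n$, and let the $k$-th largest entry $x_{(k)}$ of $x$ exceed $\max y+2\gamma$. We show that $W(x)>W(y)$.

Choose $t$ with $\max y<t<x_{(k)}-2\gamma$. Then choose distinct numbers
$$h_1<\dots<h_n\ \text{ in }(t+2\gamma,x_{(k)}),$$
$$t_1,\dots,t_n\ \text{ in }(\max y,t),\qquad l_1,\dots,l_n\ \text{ in }(L,\min\{t,\min x\}).$$
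For almost every choice, every vector formed from $n$ distinct ones of these numbers has at most $k$ deep entries.

Start with $(h_1,\dots,h_k,t_{k+1},\dots,t_n)$, whose index exceeds $W(y)$. For $j=k+1,\dots,n$, do the following.

1. Replace $t_j$ by $h_j$. There are now $k+1$ entries from among $h_1,\dots,h_j$.
2. Pick one of them, $h$, that is not deep, and replace it by $l_j$.

Together these two steps do not lower the index. Since $h$ is not deep, the section in its position is constant below $h-2\gamma>t$. Replacing $h$ by $l_j$ thus gives the same index as replacing it by $t_j$. The latter vector is, up to a permutation, entrywise at least the vector before step 1, because $h_j\ge h$.

At the end, $k$ entries are below $x_{(k)}$ and the rest are below $\min x$. A permutation of the final vector lies below $x$. Hence $W(x)>W(y)$. ∎

For fixed $\gamma<(H-L)/4$, the dependence on $\Lambda/\delta$ has the right order. Let $W$ be the sum of the $k\le n$ largest entries. Use the payments (3) with $g_a=w_a-v_0$, where $v_0=\max_a\inf w_a$. These functions are convex with slopes zero and one, and the mechanism is right-action proper and voluntary. At most $k$ experts hold a share, each of them receives at most $H-L$, and the others receive zero. So the loss is at most $k(H-L)$.

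This mechanism has margin $(\gamma,\gamma)$. Let an expert who is $\gamma$-far from pivotal have means $r$ for the winner $a$ and $t$ for $b$. If $r-\gamma\ge\rho_a$, then $w_b(t)\le w_a(r)-\gamma$. Otherwise $w_b\le\inf w_a$ below $t+\gamma$. In that case, making $b$ win outright requires a report of at least $t+\gamma$ and yields a contract of slope one, worth at most $\inf w_a-v_0-\gamma$. Either way he loses at least $\gamma$.

Finally, under this index, fewer than $k/2$ optimists cannot overturn a consensus near $(L+H)/2$ if the other experts rate the optimists' action close enough to $L$.

### 3.4 Related work

For pure prediction, market scoring rules have bounded loss (Hanson, 2003), and wagering mechanisms elicit subjective forecasts from any number of experts at no cost (Lambert et al., 2008). The organizer can then pool the forecasts as she likes. Theorem 10 shows what is lost when the forecasts deterministically select the event on which they are scored.

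Shi, Conitzer and Guo (2009) find that subsidies can grow with the number of participants when a prediction mechanism must deter sabotage. Our experts cannot affect the outcome except through the decision. Their non-negative shareholdings follow from honesty and the Pareto condition.

The auction sketched by Oesterheld and Conitzer (2019, Section 3.5) sells several shares and lets the shareholders deliberate. Theorem 9 selects its single-winner form. Auctions for the right to act also appear in Baum (1999) and Oesterheld, Demski and Conitzer (2023). Our contribution here is the uniqueness theorem.

## 4 Conclusion

With at least three actions, we have characterized up to null sets the deterministic, Paretian decision rules that can be made right-action proper in dominant strategies. They are the maximizers of admissible indices of the experts' means. Within this class, the search for a counterpart of prediction markets has a definite answer. Voluntary, ungated participation leaves only the second-price decision auction. Under anonymity, voluntary participation and a fixed incentive margin, resisting more optimists requires a proportionally larger worst-case loss.

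These results do not cover randomized decisions or Bayes–Nash implementation, and they identify those relaxations as places to look for better markets. We also do not know whether the Pareto condition can be weakened to the requirement that an action is chosen whenever all experts rank it first.
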